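# A safeguarded proximal bundle method for nonconvex functions with inexact information, and the optimal deterministic accuracy in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a regular locally Lipschitz function over a convex compact set, when function values and subgradients carry errors bounded by $\bar\sigma$ and $\bar\theta$. The bundle method of Hare, Sagastizábal and Solodov finds approximately stationary points if its convexification parameters stay bounded, a property that noise can destroy. We remove this hypothesis by adding a deterministic safeguard that does not use the error bounds. For every $r>0$, each accumulation point of the centers then lies within distance $r$ of a point with stationarity residual at most $(\bar\theta^2+4\bar\sigma^2/r^2)^{1/2}$. For lower-$\mathcal C^1$ functions, a prescribed $r$ and known problem constants, we also determine the best residual that a deterministic method can approach at a cost independent of the dimension. With $\kappa=\bar\sigma/r$, it equals $(\bar\theta^2+\kappa^2)^{1/2}$ for $\kappa\le\bar\theta$, and $\min\{(2\kappa\bar\theta)^{1/2},2\bar\theta\}$ otherwise. If both error bounds are positive, a deterministic guarantee better by any fixed amount requires exponentially many oracle calls in the dimension, even for smooth functions on a large ball.

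**Keywords** Nonsmooth optimization · Nonconvex optimization · Bundle method · Inexact information · Oracle complexity

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05 · 90C60

## 1 Introduction

We are concerned with the problem

$$\min\{f(x):x\in D\},\tag{1}$$

for a regular locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ and a nonempty convex compact set $D$. The function is accessed through an oracle, whose answer $(\tilde f(x),\tilde g(x))$ at $x$ satisfies

$$|\tilde f(x)-f(x)|\le\bar\sigma,\qquad \tilde g(x)\in\partial f(x)+B_{\bar\theta}(0).\tag{2}$$

The errors are otherwise arbitrary. Writing $N_D$ for the normal cone, we measure the quality of $x\in D$ by

$$S(x):=\operatorname{dist}\big(0,\partial f(x)+N_D(x)\big),\qquad S_r(x):=\min\{S(y):y\in D\cap B_r(x)\}.\tag{3}$$

The quantity $S_r$ refers to a subgradient at one nearby point. It does not allow convex combinations of subgradients from different points.

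Hare, Sagastizábal and Solodov [11] adapted the redistributed bundle method of [10] to this oracle. Their main result [11, Thms. 6 and 7] states that, for stepsizes bounded away from zero, every accumulation point $\bar x$ of the centers satisfies

$$S(\bar x)\le\bar\theta.\tag{4}$$

For lower-$\mathcal C^1$ functions it also gives, for each $\varepsilon>0$, the inequality $f(y)\ge f(\bar x)-(\bar\theta+\varepsilon)|y-\bar x|-2\bar\sigma$ for feasible $y$ near $\bar x$. Two hypotheses are placed on the run itself: the number of active cuts and the convexification parameters $\eta^k$ must stay bounded. As the authors point out, noise may violate the second one. The conclusion can then fail badly.

**Example 1** (*Stalling*) Let $f(x)=x$, $D=[-R,R]$ and $\bar\sigma>0$. The oracle is exact, except that $\tilde f(0)=-\bar\sigma$. Start the method of [11] at $0$ with stepsize $t^1\le\bar\sigma$. The cut at the origin has slope one, so no trial point lies to the left of $-t^1$, and no value below $-\bar\sigma$ is ever observed. The center remains at $0$, although $S_r(0)=1$ for all $r<R$.

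Our first result, Theorem 8, removes both hypotheses. We add one step to the method, executed only when $\eta^k$ becomes large. With stepsizes in a compact subinterval of $(0,\infty)$, and without knowledge of $\bar\sigma$ or $\bar\theta$, every accumulation point of the centers satisfies

$$S_r(\bar x)\le\sqrt{\bar\theta^2+4\bar\sigma^2/r^2}\qquad\text{for all }r>0,\tag{5}$$

together with a global form of the inequality on function values. We recover (4) if $\{\eta^k\}$ is bounded, and also whenever $\bar\sigma=0$.

Our second result identifies the best accuracy for a prescribed $r$. Define

$$\Phi(\theta,\kappa):=\begin{cases}\sqrt{\theta^2+\kappa^2},&0\le\kappa\le\theta,\\ \sqrt{2\kappa\theta},&\theta\le\kappa\le2\theta,\\ 2\theta,&\kappa\ge2\theta.\end{cases}\tag{6}$$

If $f$ is lower-$\mathcal C^1$ and the problem constants are known, one execution of the new step yields a point with $S_r\le\Phi(\bar\theta,\bar\sigma/r)+\varepsilon$ (Theorem 11). The number of oracle calls does not depend on $n$, and is $O(\varepsilon^{-4})$ for weakly convex $f$. Conversely, if $\bar\sigma,\bar\theta>0$ and $D$ is a large ball, a deterministic method needs exponentially many calls in $n$ to guarantee $S_r<\Phi(\bar\theta,\bar\sigma/r)-\varepsilon$ (Theorem 13).

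For convex functions, inexact bundle methods have a mature theory [15, 24]. In the nonconvex case the work closest to [11] is that of Noll [23], which restricts the behavior of the value errors; see Sect. 6.1. Later developments include a Hilbert space method [12] and a limited memory method [17]. The randomized gradient sampling method of [3] reaches, under its own error model, a stationarity threshold that vanishes with the error bounds. Subgradient methods with persistent errors are studied in [4, 26]. With exact information, complexity bounds for weakly convex bundle methods appear in [19, 20], and a lower bound in [18]. For general Lipschitz functions, $S_r$ cannot be made small at a dimension-free cost [16]. We are not aware of earlier work that determines the attainable accuracy as a function of both errors.

Section 2 describes the two models that we use, and Sect. 3 states the algorithm. Convergence is proved in Sect. 4 and the optimality of (6) in Sect. 5. Section 6 contains comparisons and limitations.

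### 1.1 General notation and assumptions

We write $B_r(x)$ for the closed Euclidean ball and $\partial f$ for the Clarke subdifferential. Regularity means that $f'(x;d)$ exists and equals $\max_{p\in\partial f(x)}\langle p,d\rangle$. Let $L$ bound the norms of all subgradients at points of $D$, and put $\Lambda:=L+\bar\theta$. Since $\partial f$ is bounded on $D$ and both $\partial f$ and $N_D$ have closed graphs, $S$ and $S_r$ are lower semicontinuous on $D$.

Nonconvexity is measured by

$$\omega(s):=\max\{f(x)+\langle p,y-x\rangle-f(y):\ x,y\in D,\ |x-y|\le s,\ p\in\partial f(x)\}.\tag{7}$$

This function is nondecreasing, satisfies $0\le\omega(s)\le2Ls$, and is right-continuous by compactness.

Let $f$ be lower-$\mathcal C^1$ on a neighborhood of $D$. For every $\varepsilon>0$, each point of $D$ then has a neighborhood in which $f(y)\ge f(x)+\langle p,y-x\rangle-\varepsilon|y-x|$ for all $x,y$ and $p\in\partial f(x)$; see [6] and [11, (3)]. Compactness gives $\omega(s)=o(s)$. Hence for every $\varepsilon>0$ there is $\rho\ge0$ with

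$$\omega(s)\le\varepsilon s+\tfrac\rho2s^2\qquad\text{for all }s\ge0.\tag{8}$$

If $f$ is $\rho$-weakly convex, that is, $f+\frac\rho2|\cdot|^2$ is convex, the same $\rho$ serves for all $\varepsilon$. Condition (8) is needed only in Sect. 5.1.

## 2 Bundle method ingredients

### 2.1 The redistributed model

This subsection recalls the construction of [11]. At iteration $k$, the bundle is a finite family of oracle triples $(x^j,f^j,g^j)$, $j\in J^k$, with $x^j\in D$. Exactly one of them is located at the center $\hat x^k$, and its value is $\hat f^k$. Fix $\gamma>0$, let $e_j^k:=\hat f^k-f^j-\langle g^j,\hat x^k-x^j\rangle$, and take

$$\eta^k\ge\gamma+\max\Big\{0,\ \max_{j\in J^k,\,x^j\ne\hat x^k}\frac{-2e_j^k}{|x^j-\hat x^k|^2}\Big\}.\tag{9}$$

The intercepts and slopes are

$$c_j^k:=e_j^k+\tfrac{\eta^k}2|x^j-\hat x^k|^2\ \ge\ \tfrac\gamma2|x^j-\hat x^k|^2,\qquad s_j^k:=g^j+\eta^k(x^j-\hat x^k).\tag{10}$$

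Given $t^k\in[t_{\min},t_{\max}]\subset(0,\infty)$, the trial point $x^{k+1}$ minimizes

$$\max_{j\in J^k}\{-c_j^k+\langle s_j^k,y-\hat x^k\rangle\}+\frac{|y-\hat x^k|^2}{2t^k}$$

over $y\in D$. There are simplicial multipliers $\alpha_j^k$, supported on the active cuts, such that

$$x^{k+1}=\hat x^k-t^k(G^k+\nu^k),\qquad G^k=\sum_j\alpha_j^ks_j^k,\qquad\nu^k\in N_D(x^{k+1}).\tag{11}$$

The predicted decrease is

$$\delta^k:=\sum_j\alpha_j^kc_j^k+t^k|G^k+\nu^k|^2.\tag{12}$$

For a fixed $m\in(0,1)$, the iteration is *serious* if $f^{k+1}\le\hat f^k-m\delta^k$, and *null* otherwise. We use the following special case of [11, Thm. 7].

**Proposition 2** *Suppose that, for all large $k$, the iteration is null, the center and $\eta^k$ are fixed, $t^{k+1}\le t^k$, and $J^{k+1}$ contains $k+1$ and every $j$ with $\alpha_j^k>0$. Then $\delta^k\to0$.*

### 2.2 A model without function values

The safeguard computes proximal points from cuts that do not involve $\tilde f$. Cuts of this form are used for strongly monotone variational inequalities in [22]. For proximal points computed from inexact subgradients and exact values, see [9].

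**Procedure 3** Given $z\in D$ and $\tau,\xi>0$, set $u^1:=z$. For $j=1,2,\dots$, call the oracle at $u^j$ and define

$$q_j(y):=\langle\tilde g(u^j),y-u^j\rangle+\frac{|y-z|^2-|u^j-z|^2}{2\tau},\qquad Q_j:=\max_{i\le j}q_i.\tag{13}$$

Let $u^{j+1}$ minimize $Q_j$ on $D$. As soon as $Q_j(u^{j+1})\ge-\tau\xi/2$, return

$$w:=\frac{z-u^{j+1}}\tau,\qquad\tilde F:=\min_{i\le j}\Big\{\tilde f(u^i)+\frac{|u^i-z|^2}{2\tau}\Big\}.$$

All the $q_i$ have the same quadratic part, so the subproblem has the same form as in Sect. 2.1. The next proof uses the usual recursion for counting null steps; compare [14].

**Lemma 4** *Procedure 3 makes at most $\max\{1,16\Lambda^2/\xi\}$ oracle calls, and all the points $u^j$ lie in $D\cap B_{\tau\Lambda}(z)$. Moreover $|w|\le\Lambda$ and $w=G+\nu$, where $G$ is a convex combination of the vectors $\tilde g(u^i)$ and $\nu\in N_D(z-\tau w)\cap B_{2\Lambda}(0)$.*

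*Proof* By optimality, $u^{j+1}$ is the projection onto $D$ of $z-\tau G$, for a convex combination $G$ of the $\tilde g(u^i)$. Since $|G|\le\Lambda$, everything except the count follows.

Put $a_j:=-Q_j(u^{j+1})$, so that $a_1\le\tau\Lambda^2/2$. For $y\in D$,

$$Q_j(y)\ge-a_j+\frac{|y-u^{j+1}|^2}{2\tau},\qquad q_{j+1}(y)=\langle s,y-u^{j+1}\rangle+\frac{|y-u^{j+1}|^2}{2\tau},$$

where $s=\tilde g(u^{j+1})+(u^{j+1}-z)/\tau$ has norm at most $2\Lambda$. Combining these relations with weights $1-\alpha$ and $\alpha\in[0,1]$, and minimizing in $y$, gives

$$a_{j+1}\le(1-\alpha)a_j+2\alpha^2\tau\Lambda^2.$$

With $\alpha=2/(j+1)$, induction yields $a_j\le8\tau\Lambda^2/(j+1)$. The stopping test therefore holds once $j+1\ge16\Lambda^2/\xi$. □

## 3 Algorithm statement

A *sweep* from $z^0\in D$ has parameters $\tau,\xi>0$, $\beta\in(0,1]$ and an integer $N\ge1$. For $i=0,\dots,N$ it applies Procedure 3 at $z^i$ to obtain $(w^i,\tilde F^i)$, and for $i<N$ it sets

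$$z^{i+1}:=z^i-\beta\tau w^i.\tag{14}$$

These points belong to $D$ by convexity. No descent test is made within a sweep, in the spirit of the watchdog technique [5].

**Algorithm 5** (*Safeguarded Redistributed Bundle Method*)

**Step 0 (initialization)** Choose $m\in(0,1)$, $\gamma>0$, $H>0$, and sweep parameters $(\tau_\ell,\xi_\ell,\beta_\ell,N_\ell)_{\ell\ge1}$ with

$$\tau_\ell\to0,\qquad N_\ell\beta_\ell\tau_\ell\to\infty.\tag{15}$$

Call the oracle at $x^1\in D$, which is the first center and the only bundle point. Choose $t^1\in[t_{\min},t_{\max}]$ and $\eta^1\ge\gamma$. Set $k=\ell=1$.

**Step 1 (trial point)** Compute $x^{k+1}$ and $\delta^k$. If $\delta^k=0$, stop.

**Step 2 (descent test)** Call the oracle at $x^{k+1}$. Let $(\hat x^{k+1},\hat f^{k+1})$ be $(x^{k+1},f^{k+1})$ if the iteration is serious, and $(\hat x^k,\hat f^k)$ if it is null.

**Step 3 (safeguard)** Skip this step unless

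$$\eta^k>H(\delta^k)^{-1/4}\ \text{ at a serious iteration},\quad\text{or}\quad\eta^k>H\ell\ \text{ at a null iteration}.\tag{16}$$

Perform a sweep from $\hat x^k$ with the $\ell$-th parameters, and increase $\ell$ by one. If the lowest oracle value seen in the sweep is below $\hat f^{k+1}$, replace $(\hat x^{k+1},\hat f^{k+1})$ by the corresponding point and value.

**Step 4 (update)** After a null iteration without a sweep, retain the center, the new triple and all triples with $\alpha_j^k>0$, and take $t^{k+1}\in[t_{\min},t^k]$. Keep $\eta^{k+1}=\eta^k$ if (9) permits, and otherwise choose $\eta^{k+1}\ge2\eta^k$ satisfying (9). After any other iteration, choose the bundle and parameters freely, subject to Sect. 2.1. Increase $k$ by one and return to Step 1.

*Remark 1* The choice $\tau_\ell=\xi_\ell=1/\ell$, $\beta_\ell=1$, $N_\ell=\ell^2$ satisfies (15) and involves no problem constant. The doubling rule serves only to enforce, on a final run of null steps, the model conditions that are assumed in [11, (20)]. Any other rule ensuring those conditions may be used.

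## 4 Convergence properties

If the algorithm stops, (10)–(12) show that only the cut at the center has a positive multiplier, and that $x^{k+1}=\hat x^k$. Thus $S(\hat x^k)\le\bar\theta$. We assume from now on that it does not stop.

The sequence $\{\hat f^k\}$ is nonincreasing and bounded below by $\min_Df-\bar\sigma$. Hence $\hat f^k-\hat f^{k+1}\to0$, and $\delta^k\to0$ along the serious iterations if there are infinitely many.

### 4.1 General asymptotic relations

The first lemma extends [11, Lem. 5(iii)] to unbounded parameters and to any number of active cuts.

**Lemma 6** *If $\hat x^k\to\bar x$ and $\eta^k\sqrt{\delta^k}\to0$ along a subsequence, then $S(\bar x)\le\bar\theta$.*

*Proof* All limits are taken along the subsequence. Since $\eta^k\ge\gamma$, we have $\delta^k\to0$. By (11), (12) and the bounds on $t^k$, it follows that $G^k+\nu^k\to0$ and $x^{k+1}\to\bar x$. Jensen's inequality and (10) give

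$$\sum_j\alpha_j^k|x^j-\hat x^k|\le\sqrt{2\delta^k/\gamma}.$$

Consequently $\sum_j\alpha_j^k|x^j-\bar x|\to0$ and $G^k-\sum_j\alpha_j^kg^j\to0$.

Given $\varepsilon>0$, choose $s>0$ such that $\partial f(x)\subset\partial f(\bar x)+B_\varepsilon(0)$ on $B_s(\bar x)$. Every bundle element satisfies

$$\operatorname{dist}(g^j,\partial f(\bar x))\le\bar\theta+\varepsilon+2L|x^j-\bar x|/s.$$

The distance is convex and $\varepsilon$ is arbitrary, so $\limsup\operatorname{dist}(G^k,\partial f(\bar x))\le\bar\theta$. Thus $\{G^k\}$ has an accumulation point $\bar G\in\partial f(\bar x)+B_{\bar\theta}(0)$. As $N_D$ has closed graph, $-\bar G\in N_D(\bar x)$. □

We next pass to the limit in the sweeps. Put $\sigma(u):=f(u)-\tilde f(u)$ and $\hat\sigma^k:=f(\hat x^k)-\hat f^k$. One of our conclusions uses an optional condition, modeled on [23]: for some $\lambda\ge0$ and $\epsilon_k\to0$,

$$\hat\sigma^k-\sigma(u)\le\lambda|u-\hat x^k|+\epsilon_k\quad\text{for every point }u\text{ evaluated at iteration }k.\tag{17}$$

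The passage to a differential inclusion and the chain rule below are familiar from subgradient methods [4, 8].

**Lemma 7** *Suppose that $\hat x^k\to\bar x$ along an infinite set of iterations with sweeps. There is a Lipschitz curve $z:[0,\infty)\to D$ with $z(0)=\bar x$ such that, for almost every $t$,*

$$-\dot z(t)\in\partial f(z(t))+N_D(z(t))+B_{\bar\theta}(0),\tag{18}$$

$$-\frac d{dt}f(z(t))\ge\tfrac12\big(S(z(t))^2+|\dot z(t)|^2-\bar\theta^2\big),\tag{19}$$

*and, for every $t$,*

$$f(\bar x)-f(z(t))\le2\bar\sigma.\tag{20}$$

*Under (17), the right-hand side of (20) may be replaced by $\lambda|z(t)-\bar x|$.*

*Proof* Let $z_k(\cdot)$ be the piecewise affine curve that visits the point $z^i$ of the sweep of iteration $k$ at time $i\beta\tau$. It is $\Lambda$-Lipschitz. By (15) and the Arzelà–Ascoli theorem, a subsequence converges uniformly on bounded intervals to a curve $z$ with $z(0)=\bar x$.

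Let $\pi(x,\cdot)$ be the support function of

$$\partial f(x)+\big(N_D(x)\cap B_{2\Lambda}(0)\big)+B_{\bar\theta}(0).$$

The support function of each summand is bounded and upper semicontinuous in $x\in D$. Lemma 4 and $\tau_\ell\to0$ therefore give $\limsup_k\langle-\dot z_k(t),d\rangle\le\pi(z(t),d)$ for every $d$ and almost every $t$. By Fatou's lemma,

$$\langle z(a)-z(b),d\rangle\le\int_a^b\pi(z(t),d)\,dt\qquad(0\le a<b).$$

Differentiating, for $d$ in a countable dense set, proves (18).

Take $t>0$ at which (18) holds and $f\circ z$ is differentiable. By regularity, the right and left derivatives of $f\circ z$ are the maximum and minimum of $\langle p,\dot z(t)\rangle$ over $p\in\partial f(z(t))$. Hence $(f\circ z)'(t)=\langle p,\dot z(t)\rangle$ for every such $p$. Also $\langle\nu,\dot z(t)\rangle=0$ for $\nu\in N_D(z(t))$, because $t$ maximizes $\langle\nu,z(\cdot)\rangle$. Write $-\dot z(t)=v+e$ with $v\in\partial f(z(t))+N_D(z(t))$ and $|e|\le\bar\theta$. Then

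$$-(f\circ z)'(t)=\langle v,-\dot z(t)\rangle=\tfrac12\big(|v|^2+|\dot z(t)|^2-|e|^2\big),$$

which gives (19).

Finally, $z(t)$ is a limit of sweep points $z^i$. Each was evaluated, so Step 3 ensures $\tilde f(z^i)\ge\hat f^{k+1}$. Thus

$$f(\hat x^k)-f(z^i)\le(\hat f^k-\hat f^{k+1})+\hat\sigma^k-\sigma(z^i).$$

Passing to the limit with (2), or with (17), completes the proof. □

### 4.2 Null steps, serious steps and sweeps

**Theorem 8** (Convergence without bounded convexification) *Let $f$ be regular and locally Lipschitz, and let (2) hold. Every accumulation point $\bar x$ of the centers of Algorithm 5 has the following properties.*

*(i) $S_r(\bar x)\le\sqrt{\bar\theta^2+4\bar\sigma^2/r^2}$ for all $r>0$.*

*(ii) For all $y\in D$,*

$$f(y)\ge f(\bar x)-\bar\theta|y-\bar x|-\omega(|y-\bar x|)-2\bar\sigma.\tag{21}$$

*(iii) Under (17), $S(\bar x)\le\sqrt{\bar\theta^2+\lambda^2}$. In particular, $S(\bar x)\le\bar\theta$ if $\bar\sigma=0$.*

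*(iv) If there are finitely many sweeps, then $S(\bar x)\le\bar\theta$. This is the case whenever $\{\eta^k\}$ is bounded.*

*Proof* Suppose first that $\bar x$ is not the limit of $\hat x^k$ along an infinite set of iterations with sweeps. We show that $S(\bar x)\le\bar\theta$.

If the center is updated infinitely often, then $\hat x^k\to\bar x$ along a set of iterations at which an update takes place. All but finitely many of them have no sweep, and so are serious. For these, (16) fails, whence $\eta^k\sqrt{\delta^k}\le H(\delta^k)^{1/4}\to0$. Lemma 6 applies.

Otherwise $\hat x^k=\bar x$ for large $k$, and all late iterations are null and have no sweep. Then $\ell$ is eventually fixed and $\eta^k\le H\ell$. By the doubling rule, $\eta^k$ is eventually constant. Proposition 2 gives $\delta^k\to0$, and Lemma 6 applies again.

The bound $S(\bar x)\le\bar\theta$ implies (i) and (iii). It also provides $p\in\partial f(\bar x)$ with $\langle p,y-\bar x\rangle\ge-\bar\theta|y-\bar x|$ for all $y\in D$, so (ii) follows from (7).

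This also proves the first assertion of (iv). For the second, let $\eta^k\le\bar\eta$. A sweep at a serious iteration requires $\delta^k>(H/\bar\eta)^4$, and one at a null iteration requires $\ell<\bar\eta/H$. Each can happen only finitely often.

In the remaining case, take the curve of Lemma 7. Fix $r>0$ with $S_r(\bar x)>\bar\theta$, and put $\mu:=(S_r(\bar x)^2-\bar\theta^2)^{1/2}$. While $z(t)\in B_r(\bar x)$, inequality (19) gives

$$-\frac d{dt}f(z(t))\ge\tfrac12\big(\mu^2+|\dot z(t)|^2\big)\ge\max\big\{\tfrac12\mu^2,\ \mu|\dot z(t)|\big\}.$$

Since $f$ is bounded below on $D$, there is a first time $t_r$ with $|z(t_r)-\bar x|=r$. Integration gives $f(\bar x)-f(z(t_r))\ge\mu r$. By (20), $\mu\le2\bar\sigma/r$, which is (i). Under (17) we obtain $\mu\le\lambda$ instead. Letting $r\to0$ and using lower semicontinuity of $S$ proves (iii).

Suppose that (21) fails at $y$. By right-continuity of $\omega$, there are $d>|y-\bar x|$ and $c>0$ with

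$$f(y)-f(\bar x)+2\bar\sigma+\bar\theta d+\omega(d)\le-c.$$

For almost every $t$ with $|z(t)-y|\le d$, relations (18), (7) and (20) give

$$\frac12\frac d{dt}|z(t)-y|^2\le f(y)-f(z(t))+\omega(d)+\bar\theta d\le-c.$$

Thus $|z(t)-y|$ never reaches $d$, and its square tends to $-\infty$. This contradiction proves (ii). □

For lower-$\mathcal C^1$ functions, $\omega(s)=o(s)$, so (21) contains the local inequality of [11]. The constants in (i) and (ii) are exact for the centers of Algorithm 5.

**Example 9** Let $\bar\sigma>0$, $D=[-2r,2r]^2$ and

$$f(x)=(2\bar\sigma/r)\max\{x_1,-r\}+\bar\theta x_2.$$

The oracle sets the second component of each subgradient to zero. It returns the value $f-\bar\sigma$ at the origin and $f+\bar\sigma$ elsewhere. Started at the origin, the algorithm evaluates only points with $x_2=0$ and never sees a value below $-\bar\sigma$. The center stays at $0$, where $S_{r'}(0)=(\bar\theta^2+4\bar\sigma^2/r^2)^{1/2}$ for every $r'<r$. Moreover $\omega=0$ and $f(0)-f(-r,0)-\bar\theta r=2\bar\sigma-\bar\theta r$, which tends to $2\bar\sigma$ as $r\to0$.

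## 5 The optimal accuracy

When $r$ is prescribed, a sweep contains a point with a better guarantee than (5). We shall use the representation

$$\Phi(\theta,\kappa)^2=\min\Big\{4\theta^2,\ \theta^2+\max_{0\le a\le\theta}(2\kappa a-a^2)\Big\}.\tag{22}$$

By (6), $\Phi$ is positively homogeneous and nondecreasing in each argument. It is 2-Lipschitz in $\theta$ and 1-Lipschitz in $\kappa$.

### 5.1 What one sweep achieves

Fix $r>0$, $\varepsilon\in(0,L]$, a number $\rho\ge0$ satisfying (8), and $\Delta\ge f(z^0)-\min_Df$. Put $\vartheta:=\bar\theta+3\varepsilon$ and

$$\beta:=\frac\varepsilon{2\vartheta},\quad\xi:=\varepsilon\vartheta,\quad\tau:=\frac\beta{\rho+3\vartheta/r},\quad\varsigma:=\bar\sigma+2\tau\vartheta^2,\quad N:=\Big\lceil\frac{2(\Delta+4\varsigma)}{\varepsilon^2\tau}\Big\rceil.\tag{23}$$

Note that $\rho\tau\le\beta\le1/6$ and $3\tau\vartheta\le\beta r$. As in [7], our potential is the Moreau envelope

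$$F(z):=\min_{y\in D}\Big\{f(y)+\frac{|y-z|^2}{2\tau}\Big\}.$$

If $y$ attains this minimum, then $v:=(z-y)/\tau\in\partial f(y)+N_D(y)$, so $S(y)\le|v|$.

**Lemma 10** *Under (8) and (23), the output of Procedure 3 at $z\in D$ satisfies*

$$|w-v|\le\vartheta,\qquad-\bar\sigma\le\tilde F-F(z)\le\bar\sigma+4\tau\vartheta^2.$$

*Proof* Let $j$ be the final index, and choose $i\le j$ with $q_i(y)=Q_j(y)$. Put $d:=|u^i-y|$ and $E:=f(u^i)+|u^i-z|^2/(2\tau)-F(z)$. Then

$$\frac\tau2\big(|w-v|^2-\xi\big)\le q_i(y)\le-E+(\bar\theta+\varepsilon)d+\frac\rho2d^2.\tag{24}$$

The first inequality follows from strong convexity of $Q_j$ and the stopping test. The second follows from (2) and (8), applied at $u^i$.

Applying (8) at $y$ gives $f(u^i)\ge f(y)+\langle v,u^i-y\rangle-\varepsilon d-\rho d^2/2$, that is,

$$E\ge\frac{1-\rho\tau}{2\tau}d^2-\varepsilon d.\tag{25}$$

Inserting (25) in (24), we obtain

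$$\frac\tau2\big(|w-v|^2-\xi\big)\le(\vartheta-\varepsilon)d-\frac{1-2\beta}{2\tau}d^2\le\frac{\tau(\vartheta-\varepsilon)^2}{2(1-2\beta)}=\frac\tau2(\vartheta^2-\xi).$$

This is the first assertion. Next, write $E=2E-E$, and use (24) for the first term and (25) for the second:

$$E\le\tau\xi+(2\bar\theta+3\varepsilon)d-\frac{1-3\rho\tau}{2\tau}d^2\le\tau\big(\varepsilon\vartheta+(2\vartheta-3\varepsilon)^2\big)\le4\tau\vartheta^2.$$

Since $F(z)-\bar\sigma\le\tilde F\le F(z)+E+\bar\sigma$, the proof is complete. □

We now describe the output of the sweep. Put $h:=\beta\tau$ and $r':=(1-\beta)r$. Let $l_i:=h\sum_{j<i}|w^j|$ be the length of the polygon $z^0,\dots,z^i$. A *block* is a nonempty set of the form

$$I=\{i<N:\ 2br'\le l_i<2(b+1)r'\},\qquad b=0,1,\dots$$

The blocks partition $\{0,\dots,N-1\}$ into intervals. For $I=\{i_1,\dots,i_2-1\}$, let $x_I$ be the point of the polygon at arc length $\min\{(2b+1)r',l_N\}$, and define

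$$C_I:=\vartheta^2+\frac{2(\tilde F^{i_1}-\tilde F^{i_2}+2\varsigma)}{h|I|}-\frac{1-\beta}{|I|}\sum_{i\in I}|w^i|^2.$$

The proof below shows that $C_I\ge0$. Give each $x_I$ the score $\sqrt{C_I}$, and each $z^i$ the score $|w^i|+\vartheta$. The output $x^*$ is a candidate with the lowest score, and $B^*$ is that score. Both are computed from observed data.

**Theorem 11** (Upper bound) *Let $r>0$ and $\varepsilon\in(0,L]$, and assume (2) and (8). The sweep with parameters (23) returns $x^*\in D$ with*

$$S_r(x^*)\le B^*\le\Phi(\bar\theta,\bar\sigma/r)+12\varepsilon.$$

*The number of oracle calls is at most*

$$\frac{64\Lambda^2(\rho+3\vartheta/r)(\Delta+4\bar\sigma)}{\varepsilon^4}+\frac{272\Lambda^2\vartheta}{\varepsilon^3}.\tag{26}$$

*Proof* Let $y^i$ and $v^i$ correspond to $z^i$. Using $y^i$ as a feasible point in the definition of $F(z^{i+1})$ gives

$$F(z^{i+1})\le F(z^i)-h\langle v^i,w^i\rangle+\tfrac{\beta h}2|w^i|^2.$$

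We expand the inner product, as is customary for biased gradient methods [1]. By Lemma 10, $2\langle v^i,w^i\rangle\ge|v^i|^2+|w^i|^2-\vartheta^2$. Hence

$$|v^i|^2+(1-\beta)|w^i|^2\le\vartheta^2+\frac2h\big(F(z^i)-F(z^{i+1})\big).\tag{27}$$

By the same lemma, differences of values of $F$ agree with the corresponding differences of $\tilde F$ up to $2\varsigma$. Summing (27) over a block therefore gives $\min_{i\in I}|v^i|^2\le C_I$. Also $|z^i-x_I|\le r'$ for $i\in I$, and $|v^i|\le|w^i|+\vartheta$ for all $i$. Whichever candidate is selected, there is thus an index $i$ with

$$S(y^i)\le|v^i|\le B^*,\qquad|y^i-x^*|\le r'+\tau B^*.\tag{28}$$

To bound $B^*$, put

$$T:=Nh,\qquad\Theta:=\vartheta+\varepsilon,\qquad a:=\Big(\frac{1-\beta}N\sum_{i<N}|w^i|^2\Big)^{1/2}.$$

By (23), $T\ge(\Delta+4\varsigma)/(\varepsilon\vartheta)$, so that $\vartheta^2+(2\Delta+8\varsigma)/T\le\Theta^2$. Since $F(z^0)-F(z^N)\le\Delta$, summing (27) over all $i<N$ gives $a\le\Theta$. The candidates $z^i$ then show that

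$$B^*\le2\Theta/\sqrt{1-\beta}\le3\vartheta.\tag{29}$$

In particular $r'+\tau B^*\le r$, and (28) proves $S_r(x^*)\le B^*$.

By the Cauchy–Schwarz inequality, $l_N\le Ta/\sqrt{1-\beta}$. There are at most $1+l_N/(2r')$ blocks. In the average of the $C_I$ with weights $|I|/N$, the values $\tilde F^i$ telescope to $\tilde F^0-\tilde F^N\le\Delta+2\varsigma$. With $K:=\varsigma/(r(1-\beta)^{3/2})$, we obtain

$$(B^*)^2\le\sum_I\frac{|I|}NC_I\le\vartheta^2+\frac{2\Delta+8\varsigma}T+2Ka-a^2\le\Theta^2+2Ka-a^2.$$

Combine this with $a\le\Theta$, (29) and (22). Since $\varsigma/r\le\bar\sigma/r+\varepsilon/3$, monotonicity and homogeneity of $\Phi$ give

$$B^*\le(1-\beta)^{-1/2}\,\Phi(\Theta,K)\le(1-\beta)^{-2}\,\Phi\big(\bar\theta+4\varepsilon,\ \bar\sigma/r+\varepsilon/3\big).$$

Now $(1-\beta)^2B^*\ge B^*-2\beta B^*\ge B^*-3\varepsilon$. The Lipschitz bounds for $\Phi$ yield $B^*\le\Phi(\bar\theta,\bar\sigma/r)+12\varepsilon$.

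Finally, $\xi\le3\Lambda^2$, so each use of Procedure 3 costs at most $16\Lambda^2/(\varepsilon\vartheta)$ calls. The number of uses is

$$N+1\le4\vartheta(\rho+3\vartheta/r)(\Delta+4\bar\sigma)/\varepsilon^3+17\vartheta^2/\varepsilon^2,$$

and (26) follows. □

*Remark 2* For lower-$\mathcal C^1$ functions, one run gives both guarantees. Let $\Delta>0$ bound the oscillation of $f$ on $D$. In the $\ell$-th sweep, use (23) with $\varepsilon_\ell\to0$ and an admissible $\rho_\ell\ge\ell$. Then (15) holds, so Theorem 8 applies. If there are finitely many sweeps, we have (4). Otherwise, every accumulation point of the outputs $x^*$ satisfies $S_r\le\Phi(\bar\theta,\bar\sigma/r)$.

### 5.2 A matching lower bound

We use the following consequence of the bound $e^{-n\alpha^2/2}$ on the measure of a spherical cap [2, Lem. 2.2].

**(C)** *Given $\alpha\in(0,1)$ and fewer than $\frac12e^{n\alpha^2/2}$ vectors in $\mathbb R^n$, there is a unit vector $b$ with $|\langle b,y\rangle|\le\alpha|y|$ for each of these vectors $y$.*

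The oracle will imitate a slowly varying field of unit vectors that never points inward on the boundary of a ball. Brouwer's theorem excludes such a field, but the contradiction can be hidden for exponentially many queries. Hiding it at the end of a long path is the idea of Hirsch, Papadimitriou and Vavasis [13]; see [21, 25] for related constructions. We prove the version that we need.

**Lemma 12** *There is an absolute constant $C$ with the following property. If $8N<e^{n/20000}$, any points $x^1,\dots,x^N\in\mathbb R^n$, presented one at a time, can be answered on arrival with unit vectors $u^1,\dots,u^N$ such that*

$$|u^i-u^j|\le C|x^i-x^j|,\qquad\langle u^j,x^j\rangle\ge0\ \text{ whenever }|x^j|\ge1.$$

*Proof* Fix a unit vector $e_0$. When $x^j$ arrives, use (C) with $\alpha=1/100$ to choose successively unit vectors $e_{3j-2},e_{3j-1},e_{3j}$. Each is taken nearly orthogonal, in the sense of (C), to $x^1,\dots,x^j$ and to all earlier $e_i$.

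Let $\varphi:\mathbb R\to\mathbb R^n$ interpolate the values $\varphi(i)=e_i$ affinely, and be constant on each side of $[0,3N]$. It is 2-Lipschitz. Let $\Gamma$ be its image and $d(x):=\operatorname{dist}(x,\Gamma)$.

Suppose that $x$ is within $1/20$ of the segment $[e_k,e_{k+1}]$. For $x'\in B_{1/50}(x)$,

$$\langle e_k+e_{k+1},x'\rangle\ge0.85,\qquad\langle e_i,x'\rangle\le0.08\quad(i\ne k,k+1).\tag{30}$$

Put $b_i:=\max\{0,\langle e_i,\cdot\rangle-0.1\}$ and $s:=\sum_iib_i/\sum_ib_i$. On this ball, only $b_k$ and $b_{k+1}$ can be nonzero, and their sum is at least $0.65$. Thus $s=k+b_{k+1}/(b_k+b_{k+1})\in[k,k+1]$ there, with an absolute Lipschitz constant.

Let $\pi_1(x)$ and $\pi_2(x)$ be the projections of $60d(x)-1$ and $60d(x)-2$ onto $[0,1]$. Define

$$A(x):=(1-\pi_2(x))\,\varphi\big(s(x)+2-4\pi_1(x)\big)+\pi_2(x)e_0$$

if $d(x)\le1/20$, and $A(x):=e_0$ otherwise. Since $\pi_2=1$ when $d\ge1/20$, the map $A$ is locally Lipschitz everywhere with an absolute constant. It is therefore globally Lipschitz with that constant. Also $|A|\le1$.

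If $x^j$ is within $1/20$ of $[e_k,e_{k+1}]$, then $|x^j|\le1.05$, and (30) forces $k\le3j-3$. Hence $A(x^j)$ is determined by $e_0,\dots,e_{3j}$ and can be computed when $x^j$ arrives.

We claim that $|x-A(x)|\ge1/60$ for $x=x^j$. This is clear if $d(x)\ge1/60$ and $A(x)\in\Gamma$. With $[e_k,e_{k+1}]$ a nearest segment, two cases remain:

- $d(x)<1/60$, in which case $A(x)\in[e_{k+2},e_{k+3}]$;
- $1/30<d(x)<1/20$ and $k\ge2$, in which case $A(x)\in\operatorname{conv}\{e_0,e_{k-2},e_{k-1}\}$.

In both cases, (30) gives $\langle e_k+e_{k+1},x-A(x)\rangle\ge0.83$, which proves the claim.

Set $u^j:=(x^j-A(x^j))/|x^j-A(x^j)|$. The Lipschitz estimate follows from the claim, and the sign condition follows from $|A|\le1$. □

**Theorem 13** (Lower bound) *Let $\bar\sigma,\bar\theta,r,\varepsilon>0$. There are positive constants $R,L,\rho,c,n_0$, depending only on these four numbers, with the following property. Let $n\ge n_0$ and $D=B_R(0)\subset\mathbb R^n$. For every deterministic method that makes at most $e^{cn}$ oracle calls, there are a $\mathcal C^\infty$ function with $|\nabla f|\le L$ and $\|\nabla^2f\|\le\rho$, and an oracle satisfying (2), for which the output $\bar x\in D$ has*

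$$S_r(\bar x)\ge\Phi(\bar\theta,\bar\sigma/r)-\varepsilon.$$

*The method may know all the constants and may query outside $D$.*

*Proof* Write $\Phi:=\Phi(\bar\theta,\bar\sigma/r)$ and

$$\kappa:=\min\{\bar\sigma/r,2\bar\theta\},\qquad a:=\min\{\bar\sigma/r,\bar\theta\},\qquad q:=\sqrt{\bar\theta^2-(\kappa-a)^2}.$$

Then $0\le\kappa-a\le\bar\theta$, and $\kappa^2+q^2=\Phi^2$ in each of the three cases of (6). Choose $\mu\in(0,1/3)$ with $\frac{1-3\mu}{1+7\mu}\Phi\ge\Phi-\varepsilon$, and put $M:=2r+2r/\mu$. Fix smooth functions of one variable such that:

- $0\le\psi'\le1$, $|\psi|\le(1+2\mu)r$, and $\psi(s)=s$ for $|s|\le(1+\mu)r$;
- $0\le\zeta\le1$, with $\zeta=1$ on $[0,r]$ and $\zeta=0$ on $[(1+\mu)r,\infty)$;
- $0\le\chi\le1$ and $|\chi'|\le\mu/r$, with $\chi=1$ on $[0,2r]$ and $\chi=0$ on $[M,\infty)$.

Set $R:=2\max\{CM,r\}/\mu$. Choose $\alpha\in(0,\mu]$ so that $2\alpha r\max|\zeta'|\le\mu$ and $2\alpha r\bar\theta\le\mu\bar\sigma$.

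*The answers.* Regard the output $\bar x$ as one last query. Apply Lemma 12 to the points $2x^j/R$, and answer the query $x^j$ with

$$\tilde f(x^j)=0,\qquad\tilde g(x^j)=au^j/(1+7\mu).$$

Let $u$ be the unit vector assigned to $\bar x$. By the choice of $R$, we have $|u^j-u|\le\mu$ whenever $|x^j-\bar x|\le M$. After the run, apply (C) with the above $\alpha$ to $u$, $\bar x$ and all the vectors $x^j-\bar x$, obtaining a unit vector $b$. Both Lemma 12 and (C) are applicable if $c$ is small enough and $n_0$ is large enough.

*The function.* With $y:=x-\bar x$, define

$$f_0(x):=\kappa\,\psi(\langle u,y\rangle)\,\chi(|y|)+q\,\langle b,y\rangle\,\zeta(|y|),\qquad f:=\frac{f_0}{1+7\mu}.$$

The radial factors are constant near zero and vanish for $|y|\ge M$. Hence $f$ is smooth, and its gradient and Hessian are bounded independently of $n$ and of the method.

At every query, $|f_0|\le\kappa(1+2\mu)r+2\alpha r\bar\theta\le(1+3\mu)\bar\sigma$. So the value answers satisfy (2). For the gradient answers we show that $|\nabla f_0(x^j)-au^j|\le(1+7\mu)\bar\theta$, distinguishing three ranges of $y=x^j-\bar x$.

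If $|y|\ge M$, then $\nabla f_0=0$ and the error is $a\le\bar\theta$.

If $(1+\mu)r\le|y|\le M$, the error is at most

$$|\kappa\psi'\chi-a|+\kappa|\psi||\chi'|+a|u-u^j|\le\bar\theta+6\mu\bar\theta+\mu\bar\theta.$$

If $|y|\le(1+\mu)r$, the error is at most

$$|(\kappa-a)u+q\zeta b|+q|\langle b,y\rangle||\zeta'|+a|u-u^j|\le\sqrt{1+\alpha}\,\bar\theta+2\mu\bar\theta.$$

The answers are therefore admissible for $f$. At all other points, let the oracle be exact.

*The residual.* On $B_r(\bar x)$, the gradient of $f_0$ equals $P:=\kappa u+qb$, and $|P|\ge\sqrt{1-\alpha}\,\Phi\ge(1-\mu)\Phi$. This bounds the residual at interior points of $D$.

If $x\in B_r(\bar x)$ and $|x|=R$, then $|\bar x|\ge R/2$, so Lemma 12 gives $\langle u,\bar x\rangle\ge0$. Hence

$$\langle P,x/R\rangle\ge-q\alpha-|P|r/R\ge-\mu(\Phi+|P|).$$

As $N_D(x)$ is the ray spanned by $x$, it follows that

$$\operatorname{dist}(0,P+N_D(x))\ge|P|-\mu(\Phi+|P|)\ge(1-3\mu)\Phi.$$

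Dividing by $1+7\mu$ gives $S_r(\bar x)\ge\Phi-\varepsilon$. □

These functions satisfy (8), and their oscillation on $D$ is at most $2LR$. Theorems 11 and 13 thus apply to a common class with constants independent of $n$. On that class, every accuracy above $\Phi$ has a dimension-free deterministic cost, and every accuracy below $\Phi$ has at least exponential deterministic cost.

## 6 Putting the results in perspective

### 6.1 Relation with earlier inexact bundle methods

If $\{\eta^k\}$ is bounded, Algorithm 5 eventually runs as the method of [11], and Theorem 8(iv) gives its conclusion for any number of active cuts. Parts (i)–(iii) also cover the runs that [11] excludes. We have not treated the vanishing stepsizes allowed in [11, Thm. 6(i)]. The upper bound on $t^k$ is used because $\nu^k$ is normal at the trial point rather than at the center.

Noll's algorithm [23] needs no convexification parameter. For lower-$\mathcal C^1$ functions, under a condition of type (17) on its own trial points, it guarantees a residual bound no smaller than

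$$\bar\theta+\frac{\bar\theta+\lambda}{\tilde m-m},\qquad0<m<\tilde m<1;$$

see the account in [11, Sect. 5.2]. This bound is at least $2\bar\theta+\lambda$. Theorem 8(iii) gives $(\bar\theta^2+\lambda^2)^{1/2}$ for all regular locally Lipschitz functions, and parts (i) and (ii) require no such condition.

### 6.2 Relation with complexity bounds

Suppose that the information is exact, $f$ is $\rho$-weakly convex, $r=\varepsilon/\rho$ and $\varepsilon^2\le\rho\Delta$. Then (26) is $O(\rho L^2\Delta\varepsilon^{-4})$. This is the order achieved in [20], and shown in [18] to be optimal for unconstrained Moreau-envelope stationarity. Theorem 11 retains the exponent four under persistent errors, down to the optimal threshold. For small value errors, that threshold exceeds $\bar\theta$ only to second order, since $\Phi(\bar\theta,\kappa)\le\bar\theta+\kappa^2/(2\bar\theta)$ when $\bar\theta>0$.

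When $\bar\sigma>0$ and there are infinitely many sweeps, we do not claim (4), and Example 9 shows that it can fail. If also $\bar\theta>0$, Theorem 13 shows that no deterministic method can guarantee (4) at subexponential cost on the class considered there, since $S\ge S_r$ and $\Phi>\bar\theta$. That theorem does not cover randomized methods, or feasible sets that are small relative to $r$. Finally, sweeps take short steps and are designed for worst-case guarantees; we have not tested their practical efficiency.
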